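\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\sign}{sign}

\title{Convergence and Finite Identification of the Segmentation\\
for the Fully Coupled Potts ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the ADMM splitting of Storath, Weinmann, Frikel and Unser for the
Potts problem with indirect measurements. The method has two sequences of
coupling parameters, $\mu_k$ and $\nu_k$. Its convergence was known for
$\nu_k=0$ and $\sum_k\mu_k^{-1/2}<\infty$, and the case of general $\nu_k$ was
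posed as an open problem. We prove convergence for every sequence $\nu_k$ without
large downward steps, and we show that such steps can cause divergence. For
nondecreasing sequences, the method converges for all data if and only if
$\mu_k+\nu_k\to\infty$. We further obtain convergence rates and finite
identification of the segmentation. For instance, for couplings proportional to
$k^\tau$ with $\tau>1$, the error is $O(k^{1-\tau})$, and for $\tau>2$ the jump
sets of the iterates equal those of the limit after finitely many steps. Both the
rate and the threshold $2$ are sharp. The imaging operator is arbitrary, and no
boundedness of iterates or multipliers is assumed.
\end{abstract}

\noindent{\it Keywords}: Potts model, piecewise-constant Mumford-Shah model,
inverse problems, multi-block ADMM, finite identification, convergence rates.

\section{Introduction}

In this paper, we study a splitting method which reconstructs and segments an
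image from indirect measurements. It addresses the discrete Potts problem
\begin{equation}\label{eq:potts}
 P(u)=\gamma\sum_{s=1}^S\omega_s\|\nabla_{p_s}u\|_0+\|Au-f\|^2\to\min .
\end{equation}
Here, $u$ is an image with $N$ pixels, $A$ is a linear operator, $f$ is the data,
$S\ge2$, and $\gamma,\omega_s>0$. The term $\|\nabla_{p_s}u\|_0$ counts the jumps
of $u$ in the direction $p_s\in\mathbb Z^2\setminus\{0\}$. In limited-data
tomography, $A$ has a large kernel, so $P$ is neither convex, continuous nor
coercive.

Storath, Weinmann, Frikel and Unser \cite{SWFU} introduced one copy $u_s$ of the
image for each direction and one copy $v$ for the data term. A parameter
$\mu_k>0$ ties the $u_s$ to $v$, and a parameter $\nu_k\ge0$ ties them to each
other. Set $m_k=\mu_k+(S-1)\nu_k$, and let a bar denote the average over $s$.
Their alternating direction method of multipliers (ADMM) is
\begin{equation}\label{eq:admm}
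\left\{\begin{aligned}
 u_s^{k+1}&\in\argmin_u\ \gamma\omega_s\|\nabla_{p_s}u\|_0
      +\tfrac{m_k}{2}\|u-w_s^k\|^2, && s=1,\dots,S,\\
 v^{k+1}&=\argmin_v\ \|Av-f\|^2
      +\tfrac{S\mu_k}{2}\|v-\bar u^{k+1}+\bar\lambda^k/\mu_k\|^2,\\
 \lambda_s^{k+1}&=\lambda_s^k+\mu_k(v^{k+1}-u_s^{k+1}), && s=1,\dots,S,\\
 \rho_{r,t}^{k+1}&=\rho_{r,t}^k+\nu_k(u_r^{k+1}-u_t^{k+1}), && 1\le r<t\le S,
\end{aligned}\right.
\end{equation}
where
\[
 m_kw_s^k=\mu_kv^k+\lambda_s^k+\sum_{r<s}(\nu_ku_r^{k+1}+\rho_{r,s}^k)
          +\sum_{t>s}(\nu_ku_t^k-\rho_{s,t}^k).
\]
The main theorem of \cite{SWFU} assumes that $\nu_k=0$ and that $\mu_k$ increases
with $\sum_k\mu_k^{-1/2}<\infty$. It states that the $u_s^k$ and $v^k$ have a
common limit and that $\lambda_s^k/\mu_k\to0$. Convergence for general $\nu_k$ is
left open there, although an experiment in \cite{SWFU} gives a better
reconstruction for $\nu_k=\mu_k/S$ than for $\nu_k=0$.

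We improve this theorem in three respects. First, we answer the open problem. The
conclusion holds for every sequence $\nu_k$ which never drops by more than a
certain fraction of $m_k$ in one step (Theorem~\ref{thm:general}). Without a
restriction on $\nu_k$ it is false (Section~\ref{sec:oscillating}). The key is a
seminorm in which the linear part of \eqref{eq:admm} contracts for all ratios
$\nu_k/\mu_k$ simultaneously.

Second, we find the exact growth condition. For nondecreasing sequences,
\eqref{eq:admm} converges for all data if and only if $m_k\to\infty$
(Theorem~\ref{thm:monotone} and Section~\ref{sec:bounded}). Neither summability
nor a relation between $\mu_k$ and $\nu_k$ is needed.

Third, we prove that the segmentation converges. This does not follow from the
convergence of the images, because the iterates may have jumps whose heights tend
to zero. For a class of sequences which includes all those used in \cite{SWFU},
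the jump sets equal those of the limit after finitely many steps
(Theorem~\ref{thm:ident}). We also obtain rates, which are listed in
Table~\ref{tab}. For the exponent $\tau=2.01$ of the experiments in \cite{SWFU},
the proof given there bounds the error by $O(k^{-0.005})$. We obtain the optimal
bound $O(k^{-1.01})$.

\begin{table}[ht]\centering
\begin{tabular}{lllll}
\toprule
Exponent & Convergence & Error bound & Limit is a local minimizer & Jump sets identified\\
\midrule
$0<\tau<1$   & always & $k^{-\tau/2}$        & always     & --\\
$\tau=1$     & always & --                   & always     & --\\
$1<\tau\le2$ & always & $k^{1-\tau}$ (sharp) & not always & not always\\
$\tau>2$     & always & $k^{1-\tau}$ (sharp) & not always & always\\
\bottomrule
\end{tabular}
\caption{Results for $\mu_k=\mu_0(k+1)^\tau$ and $\nu_k=K\mu_k$, $K\ge0$. A dash
means that no claim is made. The theorem of \cite{SWFU} gives convergence in the
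last row for $K=0$.}\label{tab}
\end{table}

\subsection{Convergence of Splitting Methods for the Potts Problem}

The proof in \cite{SWFU} builds on the two-block analysis of \cite{SWD}. It bounds
each step by a multiple of $\mu_k^{-1/2}$ and sums these bounds. Related arguments
with fast-growing penalties appear for disparity estimation \cite{Cai}, for
plug-and-play ADMM \cite{CWE,GC}, and for a different splitting of the $\ell^0$
gradient penalty \cite{CCL}. The fully coupled scheme, with two increasing
parameter sequences, is applied to multi-spectral tomography in \cite{KPSW}. We
are not aware of an earlier convergence proof for it.

Kiefer, Storath and Weinmann \cite{KSW} treat \eqref{eq:potts} by a different
method with an inner and an outer loop, and they show that its cluster points are
local minimizers. Finite identification is known for thresholding-type methods
with a fixed step size \cite{BD,WS}. There, the jumps have a fixed minimal height
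while the steps tend to zero. In \eqref{eq:admm}, the minimal height and the
a priori bound on the steps are both of order $m_k^{-1/2}$, so that another
argument is required.

\subsection{Existing Approaches to Related Problems}

The general theory of nonconvex ADMM \cite{LP,WYZ} relies on a surjectivity or
range condition. It fails here since $v\mapsto(v,\dots,v)$ is not onto. The recent
two-block analysis \cite{LYCM} avoids such a condition, but it assumes a Lipschitz
continuous regularizer. Other recent work on composite $\ell^0$ penalties changes
the multiplier update \cite{RX} or passes to a relaxation \cite{BTW}.

We use several known ideas. The energy in Lemma~\ref{lem:energy} is adapted from
the Lyapunov function of Wei and Ozdaglar \cite{WO} for convex ADMM on a graph,
and its change under varying penalties is estimated in the manner of \cite{HYW}.
The minimal jump height is used as in \cite{WS}. The map in
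Section~\ref{sec:merging} is univariate convex clustering \cite{HJBV}. The level
crossing argument in Theorem~\ref{thm:monotone} is familiar from stochastic
approximation (see \cite{DDKL}), and the diameter estimate there is in the spirit
of \cite{LS}. We also use the classical stability argument for slowly varying
linear systems \cite{Des}. Everything we need is proved below.

\subsection{Organization of the Article}

Section~\ref{sec:conv} contains the two convergence theorems. In
Section~\ref{sec:regular}, we apply them to regularly growing couplings and derive
the rates and the identification result. Section~\ref{sec:examples} gives examples
which show that the hypotheses are needed. One computation is deferred to the
Appendix.

\section{A Convergence Analysis for the Coupled Splitting}\label{sec:conv}

We first write \eqref{eq:admm} as a perturbed linear iteration and show that the
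linear part contracts. This settles the case of fast growth. For arbitrary
growth, we then remove the effect of the Potts steps by merging nearby gray
values.

Throughout, $(\mu_k)_{k\ge0}$ is positive and nondecreasing, and $\nu_k\ge0$. A
\emph{run} is a sequence satisfying \eqref{eq:admm}, with any initial values and
any choice of minimizers. It \emph{converges} if $u_1^k,\dots,u_S^k,v^k$ have a
common limit, which we call $u^*$. The positive constants $c,C$ may depend on the
run, but not on iteration indices or times. We put $X=\R^N$ and
$F(v)=\|Av-f\|^2$, with gradient $F'$. The orthogonal projection onto a subspace
$U$ is denoted by $\Pi_U$. Finally,
\[
 M_k=\mu_k+S\nu_k,\qquad n_k=\sqrt{m_kM_k},\qquad
 \theta_k=\mu_k/m_k,\qquad \eps_k=m_k^{-1/2}.
\]

\subsection{Properties of the Potts Subproblems}

Let $J_s(u)$ be the set of pixel pairs $(i,i+p_s)$ with $u_i\ne u_{i+p_s}$, and
let $U_s(u)$ be the subspace $\{\chi\in X: J_s(\chi)\subset J_s(u)\}$. We
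abbreviate $U_s^k=U_s(u_s^{k+1})$ and $\Uc^k=(U_1^k,\dots,U_S^k)$. Only finitely
many such tuples exist.

\begin{lemma}\label{lem:potts}
We have $u_s^{k+1}=\Pi_{U_s^k}w_s^k$ and
$\|u_s^{k+1}-w_s^k\|\le\sqrt{2\gamma\omega_sN}\,\eps_k$. Every jump in
$J_s(u_s^{k+1})$ has height at least $\sqrt{2\gamma\omega_s/N}\,\eps_k$.
\end{lemma}

\begin{proof}
The projection has no additional jumps and is the unique point of $U_s^k$ nearest
to $w_s^k$. This gives the first claim. The second follows by comparison with the
candidate $w_s^k$, which has at most $N$ jumps. Now take a jump of height $a$, and
shift the values on an adjacent maximal interval of constancy (in direction $p_s$)
so that the jump closes. The change lies in $U_s^k$ and is thus orthogonal to
$u_s^{k+1}-w_s^k$. Minimality yields $\frac{m_k}2Na^2\ge\gamma\omega_s$.
\end{proof}

\subsection{Reduction to a Linear Iteration}

The optimality condition for $v^{k+1}$ and the update of $\lambda$ give
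\begin{equation}\label{eq:vstep}
 S\bar\lambda^{k+1}=-F'(v^{k+1}),\qquad
 \mu_k(v^{k+1}-\bar u^{k+1})=\bar\lambda^{k+1}-\bar\lambda^k .
\end{equation}
Apart from $\bar\lambda$, the multipliers act only through
$q_s=\lambda_s-\bar\lambda+\sum_{r<s}\rho_{r,s}-\sum_{t>s}\rho_{s,t}$. These
satisfy $\sum_sq_s=0$ and
\begin{equation}\label{eq:q}
 q_s^{k+1}=q_s^k-M_k(u_s^{k+1}-\bar u^{k+1}).
\end{equation}
For $\theta\in[0,1]$, let $\kappa=(1-\theta)/(S-1)$ and $\alpha=\sqrt{1+\kappa}$.
At $\theta=\theta_k$, these numbers are $\kappa_k=\nu_k/m_k$ and
$\alpha_k=n_k/m_k=M_k/n_k$. With $y^k=q^k/n_k$, we obtain
\begin{equation}\label{eq:w}
 w_s^k=\theta_k\bar u^k+\kappa_k\sum_{r<s}u_r^{k+1}+\kappa_k\sum_{t>s}u_t^k
       +\alpha_ky_s^k+b^k,\qquad
 b^k=\theta_k(v^k-\bar u^k)+\frac{\bar\lambda^k}{m_k}.
\end{equation}
Let $Z=\{(u,y)\in X^S\times X^S:\sum_sy_s=0\}$. For a tuple
$\Uc=(U_1,\dots,U_S)$ of subspaces, we define the linear map
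$T_{\theta,\Uc}:(u,y)\mapsto(u^+,y^+)$ on $Z$ by
\begin{equation}\label{eq:T}
 u_s^+=\Pi_{U_s}w_s,\quad
 w_s=\theta\bar u+\kappa\sum_{r<s}u_r^++\kappa\sum_{t>s}u_t+\alpha y_s,\quad
 y_s^+=y_s-\alpha(u_s^+-\bar u^+).
\end{equation}
We write $T_\theta$ if all $U_s$ equal $X$. Let $z^k=(u^k,y^k)$ and
$\Lambda_k(u,y)=(u,\frac{n_k}{n_{k+1}}y)$. Lemma~\ref{lem:potts} and induction on
$s$ give two descriptions of a run:
\begin{align}
 z^{k+1}&=\Lambda_k(T_{\theta_k}z^k+e^k),
   &\|e^k\|&\le C(\eps_k+\|b^k\|),\label{eq:free}\\
 z^{k+1}&=\Lambda_k(T_{\theta_k,\Uc^k}z^k+\tilde e^k),
   &\|\tilde e^k\|&\le C\|b^k\|.\label{eq:switched}
\end{align}

\begin{lemma}\label{lem:energy}
Let $E_\theta(z)=\|y\|^2+S\theta\|\bar u\|^2+\kappa\sum_s(s-1)\|u_s\|^2$. For
$z^+=T_{\theta,\Uc}z$, we have
\[
 E_\theta(z)-E_\theta(z^+)
 =\theta\sum_s\|u_s^+-\bar u\|^2+\kappa\sum_{r<t}\|u_r^+-u_t\|^2 .
\]
\end{lemma}

\begin{proof}
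Since $\theta+(S-1)\kappa=1$ and $\alpha^2=\theta+S\kappa$, definition
\eqref{eq:T} implies
\begin{equation}\label{eq:residual}
 w_s-u_s^+=\alpha y_s^++\theta(\bar u-\bar u^+)+\kappa\sum_{t>s}(u_t-u_t^+).
\end{equation}
The left-hand side is orthogonal to $u_s^+$. We take the inner product with
$2u_s^+$, sum over $s$, and insert
\begin{align*}
 2\alpha\textstyle\sum_s\langle y_s^+,u_s^+\rangle
   &=\|y\|^2-\|y^+\|^2-\|y-y^+\|^2,\\
 \|y-y^+\|^2&=\textstyle\theta\sum_s\|u_s^+-\bar u^+\|^2
   +\kappa\sum_{r<t}\|u_r^+-u_t^+\|^2,\\
 2\langle\bar u-\bar u^+,\bar u^+\rangle
   &=\|\bar u\|^2-\|\bar u^+\|^2-\|\bar u-\bar u^+\|^2,\\
 2\langle u_t-u_t^+,u_r^+\rangle
   &=\|u_t\|^2-\|u_t^+\|^2+\|u_r^+-u_t^+\|^2-\|u_r^+-u_t\|^2 .
\end{align*}
The claim follows from
$\sum_s\|u_s^+-\bar u^+\|^2+S\|\bar u^+-\bar u\|^2=\sum_s\|u_s^+-\bar u\|^2$.
\end{proof}

\subsection{Design of a Contractive Seminorm}

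The energy $E_\theta$ depends on $\theta$, which may change considerably in every
step. We therefore use the parameter-free seminorm
\[
 |z|_*^2=\|y\|^2+\sum_s\ell_s\|u_s-\bar u\|^2,\qquad \ell_s=\frac{s-1}{S-1}.
\]
Since the $u_s-\bar u$ sum to zero, it is equivalent to
$\|y\|+\max_s\|u_s-\bar u\|$.

\begin{lemma}\label{lem:contraction}
There is $\beta\in(0,1)$, depending only on $S$, such that
$|T_\theta z|_*\le\beta|z|_*$ for all $z\in Z$ and $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
The map $T_\theta$ acts pixelwise and commutes with adding the same image to all
$u_s$. So we may assume that $X=\R$ and $\bar u=0$. Put $z^+=T_\theta z$ and
$d=\bar u^+$, and let $\mathfrak m$ be the mean of the numbers $u_r^+-u_t$,
$r<t$. The left-hand side of \eqref{eq:residual} now vanishes, and summation
gives
\begin{equation}\label{eq:conserved}
 S\theta d+(1-\theta)\sum_s\ell_s(u_s^+-u_s)=0 .
\end{equation}
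In the Appendix, we combine this with Lemma~\ref{lem:energy} to obtain
\begin{equation}\label{eq:decay}
\begin{split}
 |z|_*^2-|z^+|_*^2
 ={}&\theta\Big[\sum_s\ell_su_s^2+\sum_s(1-\ell_s)(u_s^+-d)^2+Sd^2\Big]\\
 &+(1-\theta)\Big[\frac S2(d^2-d\mathfrak m+\mathfrak m^2)
   +\frac1{S-1}\sum_{r<t}(u_r^+-u_t-\mathfrak m)^2\Big].
\end{split}
\end{equation}
Both brackets are nonnegative. Suppose that the right-hand side is zero. If
$\theta>0$, the first bracket gives $u=u^+=0$. If $\theta=0$, the second gives
$d=\mathfrak m=0$ and $u_2=\dots=u_S=u_1^+=\dots=u_{S-1}^+$. By
\eqref{eq:conserved}, $u_S^+$ has the same value, which is therefore $d=0$. Again
$u=u^+=0$. In both cases, \eqref{eq:T} forces $y=0$. Thus \eqref{eq:decay} is
positive on the compact set of all $(\theta,z)$ with $\bar u=0$ and $|z|_*=1$.
\end{proof}

We measure the residuals and the spread of the iterates by
\[
 \Gamma_k=1+\max_{j\le k}\|Av^j-f\|,\qquad
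 D_k=\diam\{v^k,v^{k+1},u_s^k,u_s^{k+1}:1\le s\le S\}+\frac{\|q^{k+1}\|}{m_k}.
\]
Let $\pi_k=\theta_k/\mu_{k-1}$, where $\mu_{-1}=\mu_0$. As $1/m_k\le\pi_k$, we get
from \eqref{eq:vstep} that
\begin{equation}\label{eq:b}
 \|b^k\|\le C\Gamma_k\pi_k .
\end{equation}

\begin{lemma}\label{lem:spread}
Assume that $n_{k+1}\ge\sqrt\beta\,n_k$ for all $k$. Then there are
$\beta_1\in(0,1)$ and $C$ such that
\[
 D_k\le\Gamma_k\delta_k,\qquad\text{where}\quad
 \delta_k=C\sum_{j\le k}\beta_1^{k-j}(\eps_j+\pi_j).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:free} and Lemma~\ref{lem:contraction},
$|z^{k+1}|_*\le\sqrt\beta\,|z^k|_*+C\|e^k\|$. Since $T_\theta$ fixes the kernel of
the seminorm pointwise, $\|\bar u^{k+1}-\bar u^k\|\le C_1(|z^k|_*+\|e^k\|)$. Let
$H=2A^*A$. For $k\ge1$, \eqref{eq:vstep} gives
$(S\mu_k+H)(v^{k+1}-\bar u^{k+1})=H(v^k-\bar u^{k+1})$, and hence
\[
 \|v^{k+1}-\bar u^{k+1}\|\le\frac{\|H\|}{S\mu_0+\|H\|}\|v^k-\bar u^k\|
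   +\|\bar u^{k+1}-\bar u^k\|.
\]
Choose $c>0$ with $cC_1<1-\sqrt\beta$ and put $d_k=|z^k|_*+c\|v^k-\bar u^k\|$.
The three estimates and \eqref{eq:b} yield
$d_{k+1}\le\beta_1d_k+C\Gamma_k(\eps_k+\pi_k)$ with some $\beta_1\in(0,1)$. By
\eqref{eq:q} and the bound on $\bar u^{k+1}-\bar u^k$, we have
$D_k\le C(d_k+d_{k+1}+\|e^k\|)$. As $\Gamma_k$ is nondecreasing, solving the
recursion proves the claim.
\end{proof}

\subsection{Convergence for General Couplings}

Our first theorem keeps the growth condition of \cite{SWFU}. It covers all
nondecreasing sequences $\nu_k$, however large, as well as all sequences with
$\nu_k=o(\mu_k)$, however irregular.

\begin{theorem}\label{thm:general}
There is $c_S>0$, depending only on $S$, with the following property. If
$\sum_k\mu_k^{-1/2}<\infty$ and $\nu_{k+1}\ge\nu_k-c_Sm_k$ for all large $k$, then
every run converges, and $\lambda_s^k/\mu_k\to0$ for all $s$.
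\end{theorem}

\begin{proof}
Let $c_S=(1-\sqrt\beta)/S$. After discarding finitely many steps, we have
$m_{k+1}\ge\sqrt\beta\,m_k$ and $M_{k+1}\ge\sqrt\beta\,M_k$. So
Lemma~\ref{lem:spread} applies. As $\eps_k+\pi_k\le\mu_k^{-1/2}+\mu_{k-1}^{-1}$,
the sequence $\delta_k$ is summable. From
$\Gamma_{k+1}\le(1+\|A\|\delta_k)\Gamma_k$ we see that $\Gamma_k$ is bounded.
Hence $\sum_kD_k<\infty$, and the run converges. By Kronecker's lemma,
$\|\lambda_s^k\|\le\|\lambda_s^0\|+\sum_{j<k}\mu_jD_j=o(\mu_k)$.
\end{proof}

\subsection{Merging of Nearby Gray Values}\label{sec:merging}

For the rest of Section~\ref{sec:conv}, let $\nu_k$ be nondecreasing and let
$m_k\to\infty$. Then Lemma~\ref{lem:spread} applies, but $\delta_k$ need not be
summable. With $\eta_k=1-m_k/m_{k+1}$, we still have
\begin{equation}\label{eq:small}
 \eta_k\eps_k\le2(\eps_k-\eps_{k+1}),\qquad \delta_k\to0,\qquad
 \sum_k\eta_k\delta_k<\infty .
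\end{equation}
The first inequality holds since $\eta_k=1-\eps_{k+1}^2/\eps_k^2$. Further,
$\pi_k\le\eps_k^2+\mu_{k-1}^{-1}-\mu_k^{-1}$. For large $C'$, the numbers
$a_k=\max(\delta_k-C'\eps_k,0)$ therefore satisfy
$a_{k+1}\le\beta_1a_k+C'(\eps_k-\eps_{k+1})+C(\mu_k^{-1}-\mu_{k+1}^{-1})$. So they
are summable, which gives the other two statements.

Let $g^k=m_k\sum_s(w_s^k-u_s^{k+1})$. By Lemma~\ref{lem:potts}, $g^k$ is
orthogonal to $\bigcap_sU_s^k$. Summing the definitions of the $w_s^k$ and using
\eqref{eq:vstep}, we find
\begin{equation}\label{eq:balance}
 g^k=-F'(v^{k+1})-S\mu_k(v^{k+1}-v^k)-\nu_k\sum_s(s-1)(u_s^{k+1}-u_s^k).
\end{equation}
This suggests the weighted mean
\[
 x^k=h_k\Big(S\mu_kv^k+\nu_k\sum_s(s-1)u_s^k\Big),\qquad
 h_k^{-1}=S\mu_k+\tbinom S2\nu_k\in[Sm_k/2,\,Sm_k].
\]
It obeys
\begin{equation}\label{eq:mean}
 x^{k+1}=x^k-h_k\big(F'(v^{k+1})+g^k\big)+r^k,\qquad \|r^k\|\le2\eta_kD_k .
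\end{equation}
Indeed, by \eqref{eq:balance}, $x^{k+1}-r^k$ is the mean of the new iterates with
the old weights. The unnormalized weights do not decrease, and the added weight
is a fraction $1-h_{k+1}/h_k\le2\eta_k$ of the new total.

The term $h_kg^k$ can be of order $\eps_k$, whereas $h_k$ is of order
$\eps_k^2$. We eliminate it by means of the map
\[
 \mathcal K_\sigma(x)=\argmin_\xi\ \tfrac12\|\xi-x\|^2+\sigma\sum_{i<j}|\xi_i-\xi_j|,
 \qquad\sigma>0,
\]
where the sum runs over all pairs of pixels. Let $V(\xi)$ be the space of images
which are constant on the level sets of $\xi$. Define $\zeta(\xi)\in V(\xi)$ by
$\zeta(\xi)_i=\sum_j\sign(\xi_i-\xi_j)$.

\begin{lemma}\label{lem:merge}
Let $\xi=\mathcal K_\sigma(x)$. Then $\|\xi-x\|\le N^{3/2}\sigma$, and
$|x_i-x_j|\le2\sigma$ implies $\xi_i=\xi_j$. If $x$ and $\sigma$ are locally
Lipschitz functions of time, then so is $\xi$, and
$\dot\xi=\Pi_{V(\xi)}\dot x-\dot\sigma\zeta(\xi)$ almost everywhere.
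\end{lemma}

\begin{proof}
Optimality means that $x_i-\xi_i=\sigma\sum_j\varsigma_{ij}$, where
$\varsigma_{ij}=-\varsigma_{ji}\in[-1,1]$, and $\varsigma_{ij}=1$ if
$\xi_i>\xi_j$. This gives the first claim. If $\xi_i>\xi_j$, then for each
$l\ne i,j$ we have $\varsigma_{il}=1$ or $\varsigma_{jl}=-1$. Hence
$\varsigma_{il}\ge\varsigma_{jl}$ and $x_i-x_j>2\sigma$, which is the second
claim. Monotonicity of the subdifferential yields
$\|\mathcal K_\sigma(x)-\mathcal K_{\sigma'}(x')\|\le\|x-x'\|+N^{3/2}|\sigma-\sigma'|$.
Averaging the optimality condition over the level sets gives
$\xi=\Pi_{V(\xi)}x-\sigma\zeta(\xi)$. There are finitely many pairs $(V,\zeta)$,
and the derivative of the locally Lipschitz function $\xi-\Pi_Vx+\sigma\zeta$
vanishes almost everywhere on its zero set. This proves the last claim.
\end{proof}

From now on, $t$ denotes time. Let $t_k=\sum_{j<k}h_j$, and let $x(t)$ be
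piecewise affine with $x(t_k)=x^k$. Take a positive, locally Lipschitz function
$\sigma$ with $\sigma\ge D_k$ on $[t_k,t_{k+1}]$, and put
\[
 \xi(t)=\mathcal K_{\sigma(t)}(x(t)),\qquad G(t)=\Pi_{V(\xi(t))}F'(\xi(t)).
\]
For $t\in[t_k,t_{k+1}]$, the primal iterates with index $k$ or $k+1$ are within
$\sigma$ of $x(t)$, and hence within $C\sigma$ of $\xi(t)$. By
Lemma~\ref{lem:merge}, two pixels with equal values in some $u_s^{k+1}$ have equal
values in $\xi(t)$. Thus $V(\xi(t))\subset\bigcap_sU_s^k$, and $g^k$ drops out:
\begin{equation}\label{eq:ode}
 \dot\xi=-\Pi_{V(\xi)}F'(v^{k+1})+\psi,\qquad
 \psi=h_k^{-1}\Pi_{V(\xi)}r^k-\dot\sigma\zeta(\xi)\in V(\xi).
\end{equation}
Consequently, almost everywhere,
\begin{equation}\label{eq:descent}
 \|\dot\xi\|\le\|G\|+C\sigma+\|\psi\|,\qquad
 \tfrac{d}{dt}F(\xi)\le-\tfrac12\|G\|^2+C\sigma^2+\|G\|\,\|\psi\|.
\end{equation}
Let $F_V=\min_VF\le\|f\|^2$. As $V$ ranges over the spaces $V(\xi)$, these values
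form a finite set $\mathcal F$. Since $F$ is a convex quadratic on each $V$,
\begin{equation}\label{eq:PL}
 c\,\big(F(\xi)-F_{V(\xi)}\big)\le\|G\|^2\le4\|A\|^2F(\xi).
\end{equation}
The constants in \eqref{eq:descent} and \eqref{eq:PL} depend only on $A$ and $N$.

\subsection{Convergence for Monotone Couplings}

\begin{theorem}\label{thm:monotone}
Let $\mu_k>0$ and $\nu_k\ge0$ be nondecreasing with $\mu_k+\nu_k\to\infty$. Then
every run converges. If $\mu_k\to\infty$, then $\lambda_s^k/\mu_k\to0$ for all
$s$. If $\sum_k1/m_k=\infty$, then the limit is a local minimizer of
\eqref{eq:potts}.
\end{theorem}

\begin{proof}
\emph{Step 1: the residuals are bounded.} Fix $k_0<l$ and let
$\bar\delta=\sup_{k\ge k_0}\delta_k+\sum_{k\ge k_0}\eta_k\delta_k$. On
$[t_{k_0},t_l]$, we use the constant $\sigma=\Gamma_l\bar\delta$. Then
$\int\|\psi\|\le2\sigma$. By \eqref{eq:descent} and \eqref{eq:PL}, the derivative
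of $\|A\xi-f\|$ is at most $\|A\|\|\psi\|$ whenever $\|A\xi-f\|>\|f\|+C\sigma$.
Since $\|\xi(t_k)-v^k\|\le C\sigma$, it follows that
\[
 \Gamma_l\le\Gamma_{k_0}+\|f\|+C\bar\delta\,\Gamma_l ,
\]
with $C$ independent of $k_0$ and $l$. By \eqref{eq:small}, we can choose $k_0$
with $C\bar\delta\le\frac12$. Hence $\Gamma=\sup_k\Gamma_k<\infty$.

In the remaining steps, $\sigma$ is piecewise affine with
$\sigma(t_k)=\Gamma\sup_{j\ge k-1}\delta_j$ for $k\ge1$. It decreases to zero, $G$
and $F(\xi)$ are bounded, and
\begin{equation}\label{eq:psi}
 \int_{t\ge t_k}\|\psi\|\le C\sigma(t_k)+C\sum_{j\ge k}\eta_j\delta_j\to0 .
\end{equation}
For the convergence of the run, it suffices to show that $\xi(t)$ converges. If
$\sum_k1/m_k<\infty$, the time interval is bounded and $\dot\xi$ is integrable, so
this is clear. In Steps 2 to 4, we assume that $\sum_k1/m_k=\infty$.

\emph{Step 2: the motion slows down.} The bounded function
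$\Phi(t)=F(\xi(t))+\int_t^\infty\|G\|\|\psi\|$ satisfies
\[
 \dot\Phi\le-\tfrac12\|G\|^2+C\sigma^2\le-c\dist(\Phi,\mathcal F)+o(1)
 \qquad(t\to\infty).
\]
At late times, it cannot cross a given compact interval disjoint from
$\mathcal F$ in the upward direction. As $\mathcal F$ is finite, $\Phi$ converges.
The first inequality then gives $\int_t^{t+1}\|G\|^2\to0$. Together with
\eqref{eq:descent} and \eqref{eq:psi}, we obtain
\[
 B(t_*)=\sup_{t\ge t_*}\int_t^{t+1}\big(\|G\|+\|\dot\xi\|\big)
   +\int_{t_*}^\infty\|\psi\|+\sigma(t_*)\to0\qquad(t_*\to\infty).
\]

\emph{Step 3: the path is trapped.} The convergence of $\xi$ follows from the
estimate
\begin{equation}\label{eq:diam}
 \diam\xi([t_*,\infty))\le CB(t_*),
\end{equation}
which we prove now. Write $B=B(t_*)$. Given a partition of the pixels, let $V$ be
the space of images which are constant on its classes. Let $\sep(t)$ be the
minimum of $|\xi_i(t)-\xi_j(t)|$ over $i,j$ in different classes, with
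$\sep=\infty$ for a single class. If $\sep(t)>0$, then $V\subset V(\xi(t))$.

Let $I\subset[t_*,\infty)$ be an interval on which $\sep>2B$. For $t\in I$, we
have $\sep>0$ on $[t,t+1]$, and averaging over this interval gives
$\|\Pi_VF'(\xi(t))\|\le CB$. Moreover, $F'$ is orthogonal to $\ker A$, so
\eqref{eq:ode} gives $\Pi_{V\cap\ker A}(\dot\xi-\psi)=0$ on $I$. The expression
\[
 \dist(\chi,V)+\|\Pi_VA^*A\chi\|+\|\Pi_{V\cap\ker A}\chi\|
\]
is a norm in $\chi\in X$. Applying it to differences of values of $\xi$, we get
\begin{equation}\label{eq:trap}
 \diam\xi(I)\le C\big(B+\sup\nolimits_I\dist(\xi,V)\big),
\end{equation}
where $C$ can be chosen independently of the partition.

Let $K\ge8$ and $a_p=K^{N+1-p}B$ for $1\le p\le N+1$. Take the largest $p\le N$
such that some partition with $p$ classes satisfies $\sep(t')\ge a_p$ at some
$t'\ge t_*$. For this partition, let $I$ be the connected component of $t'$ in
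$\{t\ge t_*:\sep(t)\ge a_p/2\}$. On $I$, the sorted values of $\xi$ within one
class have no gap of size $a_{p+1}$ or more. Otherwise, splitting the class would
contradict the choice of $p$. Thus $\dist(\xi,V)\le N^{3/2}a_{p+1}$ on $I$, and
\eqref{eq:trap} gives $\diam\xi(I)\le C_2a_{p+1}$ with $C_2$ independent of $K$.
We choose $K\ge8C_2$. Then $\diam\xi(I)\le a_p/8$, so $\sep\ge3a_p/4$ on $I$.
Hence $I$ is open and closed in $[t_*,\infty)$, which proves \eqref{eq:diam}.

\emph{Step 4: local minimality.} Let $U^*=\bigcap_sU_s(u^*)$. For large $k$, we
have $J_s(u^*)\subset J_s(u_s^{k+1})$, so $g^k\perp U^*$. By \eqref{eq:mean} and
\eqref{eq:small}, the series $\sum_kh_k\Pi_{U^*}F'(v^{k+1})$ converges. Since
$\sum_kh_k=\infty$, we get $\Pi_{U^*}F'(u^*)=0$, so $u^*$ minimizes $F$ on $U^*$.
An image near $u^*$ has all jumps of $u^*$. Either it lies in $U^*$, or its jump
penalty is larger by at least $\gamma\min_s\omega_s$. As $F$ is continuous, $u^*$
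is a local minimizer.

\emph{Step 5: the multipliers.} By \eqref{eq:vstep} and \eqref{eq:q},
\[
 \lambda_s^{k+1}-\lambda_s^k
 =\bar\lambda^{k+1}-\bar\lambda^k+\frac{\mu_k}{M_k}(q_s^{k+1}-q_s^k).
\]
The sequence $\bar\lambda^k$ is bounded, $\|q^{k+1}\|\le CM_k\delta_k$, and
$1-M_k/M_{k+1}\le2\eta_k$. Summation by parts yields
\[
 \|\lambda_s^{k+1}\|\le C+C\mu_k\delta_k
   +C\sum_{j<k}\delta_j(\mu_{j+1}-\mu_j)+C\sum_{j<k}\mu_j\eta_j\delta_j .
\]
If $\mu_k\to\infty$, this is $o(\mu_k)$ by \eqref{eq:small} and Kronecker's lemma.
\end{proof}

\section{Application to Regularly Growing Couplings}\label{sec:regular}

We call the couplings \emph{regular} if both sequences are nondecreasing and
\[
 m_k\to\infty,\qquad m_{k+1}/m_k\to1,\qquad \nu_k=O(\mu_k).
\]
This includes all sequences in Table~\ref{tab}. For regular couplings,
$\theta_k\ge\theta_*$ for some $\theta_*>0$, and $\pi_k=O(1/m_k)$. Since
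$\Gamma_k$ is bounded, \eqref{eq:vstep}, \eqref{eq:b} and Lemma~\ref{lem:spread}
give
\begin{equation}\label{eq:regular}
 \|v^k-\bar u^k\|+\|b^k\|=O(1/m_k),\qquad D_k+\delta_k=O(\eps_k).
\end{equation}
We write $\mathrm{err}_k=\|v^k-u^*\|+\max_s\|u_s^k-u^*\|$ and
$\Sigma_k=\sum_{j\ge k}1/m_j$.

\subsection{Rates of Convergence}

\begin{theorem}\label{thm:rates}
Let the couplings be regular.
\begin{enumerate}
\item[(a)] If $\sum_k1/m_k<\infty$, then $\mathrm{err}_k=O(m_k^{-1/2}+\Sigma_k)$.
\item[(b)] If $m_{k+1}-m_k\to0$, then $\mathrm{err}_k=O(m_k^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:regular}, we may take $\sigma(t_k)=C\eps_k$ with a large $C$ in the
preceding proof. By \eqref{eq:small}, the right-hand side of \eqref{eq:psi} is then
$O(\eps_k)$. Integrating \eqref{eq:ode} gives (a).

In case (b), we have $\sum_k1/m_k=\infty$ and $\eta_k=o(h_k)$. Therefore
$|\dot\sigma|+\|\psi\|=o(\sigma)$. The function $\phi=F(\xi)-F(u^*)$ tends to zero
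and satisfies
\begin{equation}\label{eq:phi}
 \dot\phi\le-\tfrac14\|G\|^2+C\sigma^2 .
\end{equation}
Let $t$ be large. Then $u^*\in V(\xi(t))$, so $\|G\|^2\ge c\phi$ by \eqref{eq:PL}.
If $\phi(t)<0$, then $F_{V(\xi(t))}$ is one of finitely many values below
$F(u^*)$. In that case, \eqref{eq:PL} bounds $\|G\|$ away from zero, and
$\dot\phi<0$. As $\phi\to0$, this shows that $\phi\ge0$ eventually. From
$\dot\phi\le-c\phi+C\sigma^2$ and $\dot\sigma=o(\sigma)$, we conclude that
$\phi/\sigma^2$ is bounded. Integrating \eqref{eq:phi} gives
$\int_t^{t+1}\|G\|^2=O(\sigma(t)^2)$. Hence $B(t_k)=O(\eps_k)$, and
\eqref{eq:diam} proves (b).
\end{proof}

\subsection{Finite Identification of the Segmentation}

The argument has two parts. A change of the jump sets costs energy, so only
boundedly many changes occur while $m_k$ grows by a fixed factor. On the other
hand, jump sets which survive such a period at a late stage cannot change again.

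Every point of the subspace
\[
 Z_\Uc=\{(u,y)\in Z:\ u_1=\dots=u_S\in\textstyle\bigcap_sU_s,\ \ y_s\perp U_s
 \text{ for all }s\}
\]
is fixed by $T_{\theta,\Uc}$, and $Z_\Uc$ is invariant under $\Lambda_k$. For
$z^+=T_{\theta,\Uc}z$, we have
\begin{equation}\label{eq:nearEq}
 \dist(z,Z_\Uc)\le C\max_s\big(\|u_s-\bar u\|+\|u_s^+-\bar u\|\big).
\end{equation}
Indeed, by \eqref{eq:T}, the right-hand side bounds $u_s-\bar u$,
$\Pi_{U_s^\perp}\bar u$ and $\Pi_{U_s}y_s$. These linear expressions do not depend
on $\theta$, and their common kernel is $Z_\Uc$. One constant serves for the
finitely many tuples $\Uc$ which occur.

Put $\Delta_j=\max_s\|u_s^{j+1}-\bar u^j\|$, and note that
$\|u_s^j-\bar u^j\|\le2\Delta_{j-1}$.

\begin{lemma}\label{lem:stable}
Let the couplings be regular with $\Sigma_0<\infty$. Let $k<l$ and $m_l\le4m_k$.
Let $\hat z^j=((\hat u,\dots,\hat u),\hat q/n_j)$ with fixed $\hat u,\hat q$, and
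assume that $\hat z^j\in Z_{\Uc^j}$ for $k\le j<l$. Then
\[
 \max_{k\le j\le l}\|z^j-\hat z^j\|^2+\sum_{k\le j<l}\Delta_j^2
 \le C\big(\|z^k-\hat z^k\|+\Sigma_k\big)^2,
\]
where $C$ does not depend on $k,l,\hat u,\hat q$.
\end{lemma}

\begin{proof}
Let $\tilde z^j=z^j-\hat z^j$ and $T_j=T_{\theta_j,\Uc^j}$. By
\eqref{eq:switched} and \eqref{eq:regular},
$\tilde z^{j+1}=\Lambda_j(T_j\tilde z^j+O(1/m_j))$. Put
$\mathcal E_j=E_{\theta_j}(\tilde z^j)$ and
$W_j=\mathcal E_j-E_{\theta_j}(T_j\tilde z^j)$. Since $\theta_j\ge\theta_*$,
Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:control}
 \|T_j\tilde z^j\|^2\le C\mathcal E_j,\qquad \Delta_j^2\le CW_j+C/m_j^2 .
\end{equation}
The map $\Lambda_j$ does not increase any $E_\theta$. Further, $E_\theta$ is
affine in $\theta$, and $|\theta_{j+1}-\theta_j|\le\eta_j$ because
$0\le\mu_{j+1}-\mu_j\le m_{j+1}-m_j$. Therefore,
\[
 \sqrt{\mathcal E_{j+1}}\le\sqrt{(1+C\eta_j)\mathcal E_j-W_j}+C/m_j .
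\]
Let $R=\|\tilde z^k\|+\Sigma_k$. As $\sum_{k\le j<l}\eta_j\le\log4$, we first get
$\mathcal E_j\le CR^2$. Squaring the recursion and summing it then gives
$\sum_jW_j\le CR^2$. The claim follows from \eqref{eq:control}.
\end{proof}

\begin{theorem}\label{thm:ident}
Let the couplings be regular with $\sum_k\mu_k^{-1/2}<\infty$. Then, for every
run,
\[
 J_s(u_s^k)=J_s(u^*)\qquad\text{for all $s$ and all large $k$}.
\]
In particular, $\gamma\sum_s\omega_s\|\nabla_{p_s}u_s^k\|_0+F(v^k)\to P(u^*)$.
Moreover,
\[
 \|u_s^k-v^k\|+\|v^{k+1}-v^k\|=O(1/m_k),\qquad \mathrm{err}_k=O(\Sigma_k).
\]
\end{theorem}

\begin{proof}
The growth condition gives $\Sigma_k\le\eps_k\sum_{j\ge k}\eps_j=o(\eps_k)$. We
call $j\ge1$ a \emph{switch} if $J_s(u_s^{j+1})\ne J_s(u_s^j)$ for some $s$.

\emph{Step 1: switches are sparse.} For large $j$, the point
$\hat z=((u^*,\dots,u^*),0)$ lies in $Z_{\Uc^j}$. By Theorem~\ref{thm:rates}(a)
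and \eqref{eq:regular}, $\|z^k-\hat z\|=O(\eps_k)$. Lemma~\ref{lem:stable} shows
that
\begin{equation}\label{eq:budget}
 \sum_{k\le j<l}\Delta_j^2\le C\eps_k^2
 \qquad\text{if $k$ is large and $m_l\le4m_k$}.
\end{equation}
At a switch $j$, Lemma~\ref{lem:potts} gives
$c\eps_j\le\|u_s^{j+1}-u_s^j\|\le\Delta_j+2\Delta_{j-1}$. So the number of
switches strictly between such $k$ and $l$ is bounded by a constant.

\emph{Step 2: there are finitely many switches.} Suppose that
$l_1<l_2<\cdots$ enumerates infinitely many. By Step 1 and $m_{k+1}/m_k\to1$, the
ratios $m_{l_{i+1}}/m_{l_i}$ do not tend to $1$. Hence there is $a\in(1,2]$ with
$m_{l_{i+1}}>a^2m_{l_i}$ for infinitely many $i$. We write $l=l_{i+1}$ and take
all limits along these $i$. The tuple $\Uc^j=\Uc$ is constant for $l_i\le j<l$.

The indices $k$ with $a^{-2}m_l\le m_k\le a^{-1}m_l$ lie strictly between $l_i$
and $l$. They are consecutive, and their number tends to infinity. By
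\eqref{eq:budget}, one of them satisfies $\Delta_{k-1}+\Delta_k=o(\eps_l)$. By
\eqref{eq:switched} and \eqref{eq:nearEq}, $z^k$ is then within $o(\eps_l)$ of a
point $((\hat u,\dots,\hat u),\hat q/n_k)$ of $Z_\Uc$. Lemma~\ref{lem:stable}
gives
\begin{equation}\label{eq:frozen}
 u_r^j=\hat u+o(\eps_l),\qquad y_r^j=\hat q_r/n_j+o(\eps_l)
 \qquad(k\le j\le l,\ 1\le r\le S).
\end{equation}
Let $s$ be the first direction whose jump set changes at $l$. For $r<s$, we have
$u_r^{l+1}=\Pi_{U_r}w_r^l$ with $\hat u\in U_r$ and $\hat q_r\perp U_r$. Induction
on $r$ in \eqref{eq:w} thus shows that $u_r^{l+1}=\hat u+o(\eps_l)$ for $r<s$.
Using \eqref{eq:w} and \eqref{eq:frozen} once more, we obtain
\[
 m_j(w_s^j-u_s^{k+1})=\hat q_s+o(m_l\eps_l)\qquad\text{for $j=k$ and $j=l$}.
\]
We test the minimality of $u_s^{k+1}$ against $u_s^{l+1}$, and vice versa. When
the two inequalities are added, the jump penalties cancel. With
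$d=u_s^{l+1}-u_s^{k+1}$, what remains is
\[
 \frac{m_l-m_k}2\|d\|^2
 \le\big\langle d,\ m_l(w_s^l-u_s^{k+1})-m_k(w_s^k-u_s^{k+1})\big\rangle
 \le\|d\|\,o(m_l\eps_l).
\]
Since $m_l-m_k\ge(1-1/a)m_l$, we get $\|d\|=o(\eps_l)$. But $u_s^{k+1}$ and
$u_s^{l+1}$ have different jump sets, so $\|d\|\ge c\eps_l$ by
Lemma~\ref{lem:potts}. This is a contradiction.

\emph{Step 3: the final jump sets are those of the limit.} We now have
$\Uc^k=\Uc$ for all large $k$. Fix $\theta\in[\theta_*,1]$. Along any orbit of
$T_{\theta,\Uc}$, the energy differences in Lemma~\ref{lem:energy} tend to zero.
By \eqref{eq:nearEq}, so does the distance to $Z_\Uc$. Thus the map
$\widehat T_\theta$ induced on $Z/Z_\Uc$ has a power of norm less than $\frac12$,
and the same power works for nearby $\theta$. Compactness, together with a common
multiple of the exponents, yields $n$ with $\|\widehat T_\theta^{\,n}\|\le\frac12$
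for all $\theta\in[\theta_*,1]$.

Since $\theta_{k+1}-\theta_k\to0$ and $\Lambda_k\to\mathrm{id}$, it follows from
\eqref{eq:switched} that
\[
 \dist(z^{k+n},Z_\Uc)\le\tfrac34\dist(z^k,Z_\Uc)+C/m_k
\]
for large $k$. As $m_{k+n}/m_k\to1$, we get $\dist(z^k,Z_\Uc)=O(1/m_k)$. The
points of $Z_\Uc$ are fixed by $T_{\theta,\Uc}$, so $u_s^{k+1}-u_s^k$ and
$u_s^k-\bar u^k$ are $O(1/m_k)$. Together with \eqref{eq:regular}, this proves the
stated rates. In particular, $\mathrm{err}_k=o(\eps_k)$. By the minimal jump
height, $J_s(u_s^k)\subset J_s(u^*)$ for large $k$. The opposite inclusion follows
from $u_s^k\to u^*$.
\end{proof}

\section{Sharpness of the Results}\label{sec:examples}

We give four examples, each of which concerns one hypothesis or rate.

\subsection{Oscillating Couplings}\label{sec:oscillating}

Theorem~\ref{thm:general} fails for unrestricted $\nu_k$, even if
$\nu_k=O(\mu_k)$. Let $S=4$ and $f=0$, and let $A$ annihilate constant images.
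Take $\mu_k=(k+1)^3$, with $\nu_k=K\mu_k$ for even $k$ and $\nu_k=0$ for odd $k$.
We start from zero multipliers, constant images $u_s^0$, and $v^0=\bar u^0$. Then
all variables remain constant images, which we identify with numbers. The Potts
steps return their input, $v^k=\bar u^k$, and $b^k=0$.

A step with odd $k$ gives $u_s^{k+1}=\bar u^k+q_s^k/\mu_k$ and $q^{k+1}=0$. Define
$L_\kappa$ on $\R^4$ by
$(L_\kappa a)_s=\kappa\sum_{r<s}(L_\kappa a)_r+\kappa\sum_{r>s}a_r$, and let
$\Pi_0$ subtract the mean. For even $k$, the vector $a^k=\Pi_0u^k$ satisfies
\[
 a^{k+2}=-\frac{\mu_k}{\mu_{k+1}}(1+4K)\,\Pi_0L_\kappa a^k,\qquad
 \kappa=\frac K{1+3K}.
\]
The diagonal entries of $L_\kappa$ are $\kappa((1+\kappa)^{s-1}-1)$, so $L_{1/3}$
has trace $67/81$. It fixes the constant vectors. Hence $\Pi_0L_{1/3}$ has trace
$-14/81$ on the mean-free vectors, and thus a nonzero eigenvalue. For large $K$,
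the spectral radius of $(1+4K)\Pi_0L_\kappa$ on this space therefore exceeds
$8\ge\mu_{k+1}/\mu_k$. For suitable $u^0$, the run is unbounded.

\subsection{Bounded Couplings}\label{sec:bounded}

Let $m_k\le m$ for all $k$, and let the grid contain a pair of neighbors. We
construct data for which no run converges. Put
$c_1=\min_s\sqrt{2\gamma\omega_s/(Nm)}$. Let $\chi$ be an image which has a jump
and whose values differ by less than $c_1$. Take $A=a\,\mathrm{id}$ and $f=a\chi$.

Suppose that a run converges. By \eqref{eq:balance}, $g^k\to-2a^2(u^*-\chi)$.
Since $g^k$ is eventually orthogonal to $U^*=\bigcap_sU_s(u^*)$, we have
$u^*=\Pi_{U^*}\chi$. So the values of $u^*$ are averages of values of $\chi$ and
differ by less than $c_1$. By Lemma~\ref{lem:potts}, any jump of $u^*$ would have
height at least $c_1$. Hence $u^*$ has no jumps, and $\|u^*-\chi\|$ has a positive
lower bound independent of $a$. The same lemma gives
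$2a^2\|u^*-\chi\|\le\sum_s\sqrt{2\gamma\omega_sNm}$, which is false for large $a$.
Thus the growth condition in Theorem~\ref{thm:monotone} is necessary.

\subsection{Polynomial Growth}

In the last two examples, the grid has size $2\times1$, with $S=2$, the coordinate
directions, unit weights, and $\nu_k=0$. Let $e=(1,-1)/\sqrt2$. The second Potts
step always returns its input. The first maps $w\in\R e$ to $w$ if
$\mu_k\|w\|^2>2\gamma$, and to $0$ if $\mu_k\|w\|^2<2\gamma$.

Let $A=\mathrm{id}$, $\sum_k1/\mu_k<\infty$, and $Q_k=\prod_{j\ge k}(1+1/\mu_j)$.
Substitution into \eqref{eq:admm} shows that
\[
 v^k=(1-Q_k)f,\qquad \lambda_s^k=Q_kf,\qquad
 u_s^{k+1}=w_s^k=(1-Q_k+Q_k/\mu_k)f
\]
is a run, provided that the first Potts step returns each $w_1^k$. Its limit is
$0$. The proviso holds for constant $f\ne0$, and then $\|v^k\|\ge\Sigma_k\|f\|$.
So the rate $O(\Sigma_k)$ cannot be improved. Also, the limit is not a local
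minimizer, since $P(cf)=(1-c)^2\|f\|^2$.

Next, let $f=e$, $\gamma<\frac14$, and $\mu_k=(k+1)^\tau$ with $1<\tau\le2$. Then
$\mu_k\|w_1^k\|^2\sim k^{2-\tau}/(\tau-1)^2$, so the proviso holds from some index
$k_0$ on. For the run started at $k_0$, every $u_1^{k+1}$ has a jump while the
limit has none. Hence the threshold $\tau>2$ for identification is exact.

\subsection{Geometric Growth}

The condition $m_{k+1}/m_k\to1$ in Theorem~\ref{thm:ident} cannot be dropped. Let
$A$ be the sum of the two pixel values, $f=0$, $\mu_k=2^k$, and
$1<2\gamma<\frac98$. Start from $v^0=e$ and $\lambda^0=0$.

Suppose that $v^k=2^{-j}e$ and $\lambda^k=0$ for $k=2j$. Then
$\mu_k\|w_1^k\|^2=1$, so $u_1^{k+1}=0$, $v^{k+1}=2^{-j-1}e$, and
$\lambda_1^{k+1}=-\lambda_2^{k+1}=2^{j-1}e$. In the next step,
$w_1^{k+1}=3\cdot2^{-j-2}e$ and $\mu_{k+1}\|w_1^{k+1}\|^2=\frac98$. So
$u_1^{k+2}=w_1^{k+1}$, $v^{k+2}=2^{-j-1}e$, and $\lambda^{k+2}=0$. The images
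converge, but the jump appears and disappears forever.

\section{Conclusion}

We have settled the convergence question of \cite{SWFU} for the fully coupled
Potts ADMM. The method converges unless the second coupling has large downward
steps, and such steps can destroy convergence. For monotone couplings,
unboundedness is necessary and sufficient for convergence on all data. For the
parameter choices of \cite{SWFU}, we have found the optimal rate and shown that the
final segmentation is reached in finitely many steps. Our constants are not
explicit, and we give no bound on this number of steps. We also leave open whether
the rate in Theorem~\ref{thm:rates}(b) is optimal.

\appendix
\section{Proof of Equation \eqref{eq:decay}}

Recall that $X=\R$, $\bar u=0$ and $d=\bar u^+$. Put $a_s=u_s^+-d$,
$b=\frac2S\sum_s\ell_su_s$ and $b^+=\frac2S\sum_s\ell_sa_s$. We have
$\sum_s\ell_s=S/2$ and $\kappa(s-1)=(1-\theta)\ell_s$. Counting pairs gives
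\[
 \mathfrak m=\frac2S\sum_s(1-\ell_s)u_s^+-b=d-b^+-b .
\]
Thus \eqref{eq:conserved} becomes $2\theta d+(1-\theta)(\mathfrak m+2b^+)=0$.
Multiplication by $Sd/2$ yields
\begin{equation}\label{eq:A1}
 (1-\theta)Sdb^+=-S\theta d^2-\tfrac S2(1-\theta)d\mathfrak m .
\end{equation}
Since $\kappa\binom S2=\frac S2(1-\theta)$, we also have
\begin{equation}\label{eq:A2}
 \kappa\sum_{r<t}(u_r^+-u_t)^2
 =\tfrac S2(1-\theta)\mathfrak m^2+\kappa\sum_{r<t}(u_r^+-u_t-\mathfrak m)^2 .
\end{equation}
In the present notation, Lemma~\ref{lem:energy} reads
\begin{align*}
 \|y\|^2-\|y^+\|^2={}&(1-\theta)\Big(\sum_s\ell_s(a_s^2-u_s^2)+Sdb^++\tfrac S2d^2\Big)\\
 &+\theta\sum_sa_s^2+2S\theta d^2+\kappa\sum_{r<t}(u_r^+-u_t)^2 .
\end{align*}
Adding $\sum_s\ell_s(u_s^2-a_s^2)$ to both sides and inserting \eqref{eq:A1} and
\eqref{eq:A2} gives \eqref{eq:decay}. \qed

\end{document}
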